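# Cutting Planes That Are Valid Only on Average for Two-Stage Mixed-Integer Stochastic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pseudo-valid cutting planes may be wrong between the points of a grid, but on the grid they must be right in every scenario. We ask what is gained if a cut only has to hold on average over the fractional parts of the right-hand side. We show that Gomory cuts can then be pooled: a weighted average of them admits a right-hand side proportional to the entropy of the weights. For every rational corner relaxation that is feasible for all right-hand sides, pooled cuts determine the average optimal value within a factor $O(\log^6 2n)$. Here $n$ is the number of nonbasic variables, which may be integer or continuous. For complete recourse models with an integer recourse matrix and a continuously distributed right-hand side, one pooled cut per dual feasible basis closes the corresponding share of the expected integrality gap, up to a total variation error term. These results are structural, and we give no algorithm for finding the best weights. We also exhibit random models with $m$ rows in which one explicit cut closes a share $1-O(1/m)$ of the expected gap. Under the learning with errors assumption, polynomial-time pseudo-valid cuts close a vanishing share in the same models.

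**Keywords:** stochastic programming • integer programming • Gomory cuts • geometry of numbers

## 1. Introduction

The expected second-stage costs of a two-stage mixed-integer stochastic program (MISP) are usually nonconvex. The LP-relaxation is convex but ignores the costs of integrality. Romeijnders and van der Laan (2020) recover such costs, without losing convexity, by adding *pseudo-valid* cutting planes. These cuts are affine in the tender variables and need to be valid only when those variables lie on a grid. The authors derive pseudo-valid Gomory cuts and observe that four of them close about half of the gap in a small example. They give no guarantee on this share.

Their approach rests on the observation that a second-stage approximation needs to be accurate only in expectation. At a grid point, however, a pseudo-valid cut is an ordinary cut for a deterministic problem, and it inherits the limitations of such cuts. This raises the question that we study: *how much stronger can cuts become if validity itself is required only on average?*

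We call such cuts *mean-valid*. Our main finding is that, on average, the *number* of nearly tight Gomory cuts carries information that the individual cuts lack. An average of valid cuts is implied by those cuts. In contrast, an average of $k$ Gomory cuts is mean-valid with a right-hand side that grows like $\log k$. Up to polylogarithmic factors, this rule generates all mean-valid cuts.

Several lines of work are related. The shifted LP-relaxation of Romeijnders et al. (2016) uses the exact averages of Gomory's (1969) corner relaxations, and van der Laan and Romeijnders (2021) solve such relaxations scenario by scenario. Kryeziu (2026) studies when approximation errors cancel in expectation. Eisenbrand and Rothvoss (2025) and Ligthart (2026) show that pure integer programs become convex on sufficiently coarse grids. For a fixed right-hand side, simple families of valid cuts can approximate corner polyhedra arbitrarily badly (Basu et al. 2011, Averkov et al. 2018). Del Pia et al. (2011) compare two-row cuts for a random right-hand side.

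The closest results come from the geometry of numbers. If all nonbasic variables are continuous, then the average corner value is within a constant factor of a covering radius. Reis and Rothvoss (2023) estimate covering radii within a factor $O(\log^3 2d)$ in dimension $d$, using the volume bounds of Kannan and Lovász (1988); see also Dadush and Regev (2016), Letwin et al. (2026), and arXiv:2612.28987. That estimate does not account for integer nonbasic variables, and relaxing them can lose a factor of almost $n$ (Example 2). We are not aware of an earlier polylogarithmic estimate that allows them. Our proof uses the reverse Minkowski theorem of Regev and Stephens-Davidowitz (2024), on which Reis and Rothvoss also build.

Our contributions are the following.

- We prove that pooled Gomory cuts are mean-valid and determine the average corner value within a factor $O(\log^6 2n)$. The factor does not depend on determinants, costs, or integrality restrictions.
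- We deduce two-sided guarantees for MISPs with complete recourse, an integer recourse matrix, and a continuous distribution.
- We separate mean-valid cuts from pseudo-valid Gomory cuts unconditionally, and from all polynomial-time pseudo-valid cuts under a standard cryptographic assumption.

Section 2 defines the cuts, and Section 3 illustrates them on one-row models. Section 4 contains the general results, Section 5 gives the computational separation, and Section 6 concludes. Auxiliary results are proved in the appendix.

## 2. Problem Definition and Solution Approach

### 2.1. Problem Definition

We consider $\min\{c^\top x+Q(Tx):x\in X\}$, where
$$Q(z):=\mathbb E[v(\omega-z)],\qquad v(s):=\min\{q^\top y: Wy=s,\ y\in Y\},\qquad z,s\in\mathbb R^m.$$
The set $Y\subset\mathbb R^{n_2}_+$ restricts some of the variables to be integer. We write $v_{LP}$ and $Q_{LP}$ for the LP-relaxations and put $n:=n_2-m$. Logarithms are natural unless a base is shown.

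**Assumption 1.** The matrix $W$ is integer, $v(s)$ is finite for every $s\in\mathbb R^m$, and $\mathbb E\|\omega\|<\infty$.

Under Assumption 1, $v-v_{LP}$ is bounded, and some optimal solution lies within a bounded distance of a basic optimal solution of the LP-relaxation (Blair and Jeroslow 1979, Cook et al. 1986). Hence, optimal solutions $y^*(s)$ can be selected measurably and with locally bounded values.

For a density $f$ of $\omega$, let
$$\mathrm{TV}(f):=\sum_{i=1}^m\mathbb E\big[|\Delta|f_i(\cdot\,|\,\omega_{-i})\big]$$
be the sum of the expected total variations of the one-dimensional conditional densities. For independent normal components, $\mathrm{TV}(f)=\sqrt{2/\pi}\sum_i\sigma_i^{-1}$.

### 2.2. Solution Approach: Mean-Valid Cutting Planes

Let $B$ be a dual feasible basis matrix with nonbasic part $N$ and reduced costs $\bar q\ge0$. Suppose that $d$ basic variables are integer. Let $R$ and $\xi_B(s)$ consist of the corresponding rows of $B^{-1}N$ and $B^{-1}s$. Every feasible solution satisfies $Ry_N\equiv\xi_B(s)\pmod{\mathbb Z^d}$.

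**Definition 1.** A *corner* is a matrix $R=(r_1,\dots,r_n)\in\mathbb Q^{d\times n}$ with a partition of the indices into sets $I$ and $J$, such that the columns $r_j$, $j\in J$, span $\mathbb R^d$. Let $\mathbb Y:=\mathbb Z_+^I\times\mathbb R_+^J$. For $a\in\mathbb R^n_+$, define
$$\psi_a(\xi):=\min\{a^\top y: y\in\mathbb Y,\ Ry\equiv\xi \ (\mathrm{mod}\ \mathbb Z^d)\},\qquad \Gamma(a):=\int_{[0,1]^d}\psi_a(\xi)\,d\xi .$$

By complete recourse, every dual feasible basis yields a corner. If $d=0$, we put $\Gamma:=0$ and add no cuts. If $D$ is a positive integer for which $DR$ is integer, then the minimum may be restricted to $y\in[0,D]^n$. Thus, $\psi_a$ is bounded and lower semicontinuous. It is also subadditive.

**Definition 2.** A cut $a^\top y\ge a_0$ with $a\ge0$ is *mean-valid* if $a_0\le\Gamma(a)$. A *uniform solution* is a random vector $\mathbf y\in\mathbb Y$ with finite mean such that $R\mathbf y$ is uniformly distributed modulo $\mathbb Z^d$.

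**Observation 1.** A cut with $a\ge0$ is mean-valid if and only if it holds at the mean of every uniform solution.

Indeed, $a^\top\mathbf y\ge\psi_a(R\mathbf y)$, with equality for a measurable selection of optimal solutions.

Adding mean-valid cuts in the variables $y_N$ to the LP-relaxation gives convex approximations $\hat v$ and $\hat Q(z):=\mathbb E[\hat v(\omega-z)]$. The cuts depend on neither $\omega$ nor $z$. For given costs, the strongest one is $\bar q^\top y_N\ge\Gamma(\bar q)$, but its right-hand side is an integral of optimal values of integer programs. We therefore look for an explicit family.

Let $\langle t\rangle$ be the distance from $t$ to the nearest integer. For a multiplier $u\in\mathbb Z^d$, put
$$g_j(u):=\begin{cases}\langle u^\top r_j\rangle,& j\in I,\\ |u^\top r_j|,& j\in J,\end{cases}\qquad G_u(y):=\sum_{j=1}^n g_j(u)y_j .$$
The inequality $G_u(y)\ge 1/2$ is the mixed-integer Gomory cut from the row $u^\top R$ at fractional part $1/2$. We have $G_u(y)\ge\langle u^\top Ry\rangle$ on $\mathbb Y$. Hence, the mean $\bar y$ of any uniform solution satisfies
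$$G_u(\bar y)\ge 1/4,\qquad u\ne0. \tag{1}$$

**Definition 3.** Let $L_n:=C_0\log^5(2n)$, with the absolute constant $C_0$ of Theorem 1. Let $\nu$ be a finitely supported probability distribution on $\mathbb Z^d\setminus\{0\}$, with entropy $H(\nu):=-\sum_u\nu(u)\log\nu(u)$. The *pooled Gomory cut* with weights $\nu$ is
$$\sum_u\nu(u)\,G_u(y)\ \ge\ \frac{H(\nu)+\log 2}{L_n}. \tag{2}$$

**Observation 2.** Let $\mathcal P\subset\mathbb Z^d\setminus\{0\}$. A point $y\ge0$ satisfies all pooled cuts supported on $\mathcal P$ if and only if $\sum_{u\in\mathcal P}e^{-L_nG_u(y)}\le 1/2$.

This is the Gibbs variational principle. For finite $\mathcal P$, Jensen's inequality gives
$$H(\nu)-L_n\sum_u\nu(u)G_u(y)\le\log\sum_{u\in\mathcal P}e^{-L_nG_u(y)},$$
with equality if $\nu(u)$ is proportional to $e^{-L_nG_u(y)}$. The general case follows by taking finite subsets.

## 3. Mean-Valid Cutting Planes for One-Row Models

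**Example 1.** Write simple integer recourse as $v(s)=\min\{qy: y-t=s,\ y\in\mathbb Z_+,\ t\ge0\}$. The pseudo-valid cut of Romeijnders and van der Laan (2020) reads $t\ge\lceil\omega-\alpha\rceil-(\omega-\alpha)$. The strongest mean-valid cut is $t\ge1/2$, and it yields the shifted LP-relaxation $q(s+1/2)^+$.

With more variables, pooling matters even for a single row.

**Example 2.** Let $d=1$, $n=8k+1$, $I=\{1,\dots,8k\}$, and $r_n=2^{-k}$, and let all costs be one. Choose $r_j\in2^{-k}\mathbb Z\cap[0,1)$, $j\in I$, such that
$$\sum_{j\in I}\langle ur_j\rangle\ge k\qquad\text{whenever } 2^k\nmid u .$$
Such a choice exists. For independent uniform $r_j$, each term lies in $[0,1/2]$ and has mean $1/4$. By Hoeffding's inequality, each of the $2^k-1$ conditions fails with probability at most $e^{-k}$.

The point with $y_j=1/k$ for $j\in I$ and $y_n=1$ has cost 9 and satisfies $G_u(y)\ge1$ for all $u\neq0$. At any fractional part, the coefficients of the mixed-integer Gomory cut with right-hand side one are at least $g_j(u)$. Hence, all valid and pseudo-valid Gomory cuts from all multiples of the row together give a bound of at most 9. Relaxing the integrality of the nonbasic variables gives a bound of at most 8, because some $r_j$ is at least $1/8$.

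Now pool $u=1,\dots,2^k$ with equal weights. All coefficients in (2) are at most one. This single cut therefore gives the bound $(k+1)\log2/L_n=\Omega(n/\log^5n)$.

## 4. Pooled Gomory Cuts for General MISPs

We state the main results first and prove them in Section 4.3.

**Theorem 1.** *There are absolute constants $C_0,C_1>0$ such that the following holds for every corner with $d\ge1$ rows and $n$ columns.*

*(i) Every pooled Gomory cut is mean-valid.*

*(ii) For every $a\in\mathbb R^n_+$, there is a pooled Gomory cut whose solutions $y\ge0$ all satisfy*
$$a^\top y\ge\frac{\Gamma(a)}{C_1\log^6(2n)}.$$

**Theorem 2.** *Under Assumption 1, there is a constant $C$, depending only on $W$, $q$, and $Y$, such that the following holds for all $z\in\mathbb R^m$ and all $\omega$ with a density $f$ satisfying $\mathrm{TV}(f)<\infty$.*

*(i) For any finite collection of mean-valid cuts from dual feasible bases,*
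$$\hat Q(z)\le Q(z)+C\,\mathrm{TV}(f).$$

*(ii) There is a collection of at most one pooled Gomory cut per dual feasible basis, independent of $f$ and $z$, for which also*
$$\hat Q(z)-Q_{LP}(z)\ \ge\ \frac{Q(z)-Q_{LP}(z)}{C_1\log^6(2n)}-C\,\mathrm{TV}(f).$$

Part (i) shows that mean-valid cuts enjoy the same type of guarantee as pseudo-valid cuts (Romeijnders and van der Laan 2020, corollary 1).

**Remark 1.** Neither exponent in Theorem 1 can be taken below one. Let $R$ be the identity matrix and $I=\emptyset$, so that $\Gamma(a)=\frac12\sum_ja_j$. Pooling the $n$ unit vectors shows that (i) requires $L_n\ge2\log(2n)$. By Observation 2, a point with $y_1=2/L_n$ and sufficiently large other components satisfies all pooled cuts. For $a=e_1$, these cuts thus close a share of at most $2/\log(2n)$.

### 4.1. Counting Nearly Tight Gomory Cuts

The main step is the following strengthening of (1).

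**Proposition 1.** *If $C_0$ is a sufficiently large absolute constant, then the mean $\bar y$ of every uniform solution satisfies*
$$\sum_{u\ne0}e^{-L_nG_u(\bar y)}\le 1/2 .$$

In particular, at most $\frac12e^{L_nt}$ nonzero multipliers satisfy $G_u(\bar y)\le t$. This is similar in spirit to the counting bound for low-weight codewords of Khanna et al. (2024). We use one deep result. A *sublattice* is any subgroup of a lattice, its determinant is taken in its linear span, and $\det\{0\}:=1$.

**Theorem 3** (Regev and Stephens-Davidowitz 2024). *There is an absolute constant $C_2$ with the following property. If a lattice $\Lambda$ has rank at most $r$ and all its sublattices have determinant at least one, then*
$$\sum_{w\in\Lambda\setminus\{0\}}\exp\big(-C_2\log^2(2r)\,\|w\|^2\big)\le1/2 .$$

We embed the multipliers in a lattice and append random coordinates to it until no dense sublattice remains. Few coordinates are needed, because a dense sublattice forces a uniform solution to have high entropy.

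Fix a uniform solution $\mathbf y$ with mean $\bar y$. Variables with $\bar y_j=0$ vanish almost surely, so we discard them and keep $n$ as an upper bound on the number of variables. The remaining continuous columns span $\mathbb R^d$, since $R\mathbf y$ is uniform modulo $\mathbb Z^d$. Define
$$h_j:=\begin{cases}\max\{1,\lfloor\bar y_j/n^2\rfloor\},& j\in I,\\ \bar y_j/n^2,& j\in J,\end{cases}\qquad \kappa_j:=\frac{\bar y_j}{h_j},\qquad\kappa:=\sum_j\kappa_j ,$$
and $F:=J\cup\{j\in I:h_j>1\}$. Then $1\le\kappa\le2n^3$, and $h_j\le\bar y_j/n^2$ for $j\in F$. Put $\ell:=1+2\log(n+1)$.

For a list $S=(x_1,\dots,x_t)$ of points in $\mathbb R^d$, let $\Lambda_S$ consist of all vectors
$$w=\Big(\big(nh_j(u^\top r_j+k_j)\big)_{j\in F},\ \big(u^\top x_i+k'_i\big)_{i\le t}\Big),$$
where $u\in\mathbb Z^d$, all $k_j$ and $k_i'$ are integers, and $k_j=0$ for $j\in J$. Because the continuous columns span $\mathbb R^d$, this is a lattice of rank at most $n+t$, and $u=u(w)$ is a linear function of $w$. For every $u\in\mathbb Z^d$, rounding gives a $w\in\Lambda_S$ with $u(w)=u$ and
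$$\|w\|^2\le\frac{G_u(\bar y)^2}{n^2}+\sum_{i\le t}\langle u^\top x_i\rangle^2 . \tag{3}$$

As in the theory of canonical filtrations (Grayson 1984), we measure density by
$$\deg_\tau M:=-\log\det M-\tau\operatorname{rank}M,\qquad \Phi_\tau(S):=\max_{M\subset\Lambda_S}\deg_\tau M\ \ge0,\qquad\tau\ge0 .$$
The maximum over sublattices exists because only finitely many have determinant at most one.

Let $M$ be a sublattice with span $V$ and dual lattice $M^*\subset V$. For $x\in\mathbb R^d$, define $\phi(x)\in V$ by $\phi(x)^\top w=u(w)^\top x$ for $w\in V$, and let
$$\delta_M(x):=\operatorname{dist}(\phi(x),M^*).$$

The first lemma is the entropy estimate. The second shows that a point with $\delta_M(x)\ge1$ makes the lattice less dense.

**Lemma 1.** *Every sublattice $M\subset\Lambda_S$ satisfies*
$$\deg_3M\le\ell\sum_j\kappa_j\min\{1,\delta_M(h_jr_j)\}.$$

**Lemma 2.** *Let $\tau\ge3$ and $0<\varepsilon\le1/3$, and let $M$ maximize $\deg_{\tau+\varepsilon}$ in $\Lambda_S$. Then $\Phi_\tau(S,x)\le\Phi_\tau(S)$ for every $x\in\mathbb R^d$. If $\delta_M(x)\ge1$, then $\Phi_\tau(S,x)\le\Phi_\tau(S)-\varepsilon$.*

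Now let $\mathbf x$ be the random point $2^ih_jr_j$, where the pair $(j,i)$, $i=0,1,\dots$, is chosen with probability $\kappa_j2^{-i}/(2\kappa)$.

**Lemma 3.** *For every $S$, $\tau\ge3$, $0<\varepsilon\le1/3$, and $u\in\mathbb Z^d$,*
$$\mathbb E[\Phi_\tau(S,\mathbf x)]\le\Phi_\tau(S)-\frac{\varepsilon}{4\kappa\ell}\,\Phi_{\tau+\varepsilon}(S),\qquad \mathbb E[\langle u^\top\mathbf x\rangle^2]\le \frac{G_u(\bar y)}{\kappa} .$$

**Proof of Proposition 1.** Write $G_u:=G_u(\bar y)$. Let $P:=\lceil\log_2(2\ell\kappa)\rceil\ge3$, $\varepsilon:=1/P$, and $t_0:=\lceil8\kappa\ell P\rceil$. Let $S_t$ consist of the first $t$ terms of a sequence of independent copies of $\mathbf x$.

For $i=0,\dots,P-1$, take $\tau=3+i\varepsilon$ and sum the first inequality of Lemma 3 over $it_0\le t<(i+1)t_0$. Since $\Phi_\tau\ge0$ and $\Phi_{\tau+\varepsilon}(S_t)$ is nonincreasing in $t$,
$$\mathbb E[\Phi_\tau(S_{it_0})]\ge\frac{\varepsilon t_0}{4\kappa\ell}\,\mathbb E[\Phi_{\tau+\varepsilon}(S_{(i+1)t_0})]\ge2\,\mathbb E[\Phi_{\tau+\varepsilon}(S_{(i+1)t_0})].$$
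Lemma 1 gives $\Phi_3(S_0)\le\ell\kappa$. Thus, for $t:=Pt_0\le9\kappa\ell P^2$, we have $\mathbb E[\Phi_4(S_t)]\le1/2$. The event $\mathcal A:=\{\Phi_4(S_t)\le1\}$ therefore has probability at least $1/2$.

On $\mathcal A$, every sublattice $M$ satisfies $\det M\ge e^{-5\operatorname{rank}M}$. Apply Theorem 3 to $e^5\Lambda_{S_t}$. With $\gamma:=e^{10}C_2\log^2(2(n+t))$, inequality (3) gives
$$\sum_{u\ne0}\exp\Big(-\gamma\Big[\frac{G_u^2}{n^2}+\sum_{i\le t}\langle u^\top x_i\rangle^2\Big]\Big)\le\frac12\qquad\text{on }\mathcal A .$$
By Lemma 3, the conditional expectation of the inner sum given $\mathcal A$ is at most $2tG_u/\kappa\le18\ell P^2G_u$. Take conditional expectations and apply Jensen's inequality to each term. This yields
$$\sum_{u\ne0:\ G_u\le n^2}e^{-L'G_u}\le\frac12,\qquad L':=19\gamma\ell P^2=O(\log^52n).$$
Choose $C_0$ so that $L_n\ge\max\{2L',5\}$. With $L_n$ in place of $L'$, the last sum is at most $1/4$.

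It remains to bound the terms with $G_u>n^2$. Associate with $u$ the vector with components $\bar y_j\,u^\top r_j$, where $u^\top r_j$ is reduced modulo one to $[-1/2,1/2)$ if $j\in I$. This vector has $\ell_1$-norm $G_u$. By (1), the vectors of distinct $u$ and $u'$ are at $\ell_1$-distance at least $G_{u-u'}\ge1/4$. Comparing volumes shows that at most $(1+8k)^n$ multipliers have $G_u\le k$. For each integer $k\ge n^2$, the number of multipliers with $k<G_u\le k+1$ is thus at most $(17k)^{\sqrt k}\le e^{3k}$. The remaining terms sum to at most $\sum_{k\ge1}e^{-2k}<1/4$. $\square$

### 4.2. A Converse

For $a\in\mathbb R^n_+$, let $\mathcal P_a$ be the set of $u\ne0$ such that $g_j(u)=0$ whenever $a_j=0$.

**Proposition 2.** *There is an absolute constant $C_3$ such that, if $y\ge0$ and $\sum_{u\in\mathcal P_a}e^{-G_u(y)}\le1/2$, then $\Gamma(a)\le C_3\log(2n)\,a^\top y$.*

The proof constructs a random solution whose Fourier coefficients are bounded by $e^{-G_u(y)}$. It follows the smoothing argument of Micciancio and Regev (2007), with heavy-tailed variables in place of Gaussian ones.

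### 4.3. Proofs of the Main Results

**Proof of Theorem 1.** Part (i) follows from Proposition 1 and Observations 1 and 2.

For (ii), assume $\Gamma(a)>0$ and put $t:=\Gamma(a)/(2C_3L_n\log2n)$. The set
$$\mathcal K:=\{y\ge0: a^\top y\le t,\ y_j=0\text{ whenever }a_j=0\}$$
is compact and convex. By Proposition 2, applied to $L_ny$, and by Observation 2, every $y\in\mathcal K$ violates a pooled cut supported on $\mathcal P_a$. By compactness, finitely many of these cuts suffice. By the minimax theorem, some convex combination of them is violated on all of $\mathcal K$.

Entropy is concave, so the pooled cut with the corresponding mixture of weights is at least as strong as this combination. It does not involve the variables with $a_j=0$. Hence, all its nonnegative solutions satisfy $a^\top y>t$, and we may take $C_1:=2C_0C_3$. $\square$

**Proof of Theorem 2.** Let $D$ be a positive common multiple of all basis determinants. Let $\zeta$ be uniform on $[-D/2,D/2]^m$, and put $\bar v(s):=\mathbb E[v(s+\zeta)]$.

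We first compare $\bar v$ with $v$. Shifting one coordinate at a time gives $\int|f(x+t)-f(x)|\,dx\le\|t\|_\infty\mathrm{TV}(f)$. Hence, for bounded measurable $h$,
$$\big|\mathbb E[h(\omega-z+t)-h(\omega-z)]\big|\le\|h\|_\infty\|t\|_\infty\mathrm{TV}(f).$$
Apply this to $h=v-v_{LP}$ and to $h_t:=v_{LP}(\cdot)-v_{LP}(\cdot-t)$. The latter is bounded because $v_{LP}$ is Lipschitz continuous, and
$$h_t(s+t)-h_t(s)=v_{LP}(s+t)+v_{LP}(s-t)-2v_{LP}(s).$$
Since $\zeta$ is bounded and symmetric, there is a constant $C'$ with
$$\big|\mathbb E[\bar v(\omega-z)]-Q(z)\big|\le C'\,\mathrm{TV}(f). \tag{4}$$

For every basis $B$, the matrix $DB^{-1}$ is integer and nonsingular. All nontrivial Fourier coefficients of $B^{-1}\zeta$ modulo $\mathbb Z^m$ therefore vanish, so $\xi_B(s+\zeta)$ is uniform modulo $\mathbb Z^d$. Thus, the nonbasic part of $y^*(s+\zeta)$ is a uniform solution for every dual feasible basis simultaneously. The vector $\mathbb E[y^*(s+\zeta)]$ is feasible for $v_{LP}(s)$ and satisfies all mean-valid cuts. Hence, $v_{LP}\le\hat v\le\bar v$, and (i) follows from (4).

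For (ii), add for each dual feasible basis the cut of Theorem 1(ii) with $a=\bar q$. Call $s$ *deep* for $B$ if all components of $B^{-1}s$ exceed a constant $C''$. We choose $C''$ so large that this implies $B^{-1}(s+t-Ny)\ge0$ for all $t\in[-D/2,D/2]^m$ and $y\in[0,D]^n$. Optimal corner solutions are then feasible, so
$$v(s+t)=q_B^\top B^{-1}(s+t)+\psi_{\bar q}(\xi_B(s+t)),\qquad \bar v(s)=v_{LP}(s)+\Gamma(\bar q).$$
Consequently, at every point that is deep for some dual feasible basis,
$$\hat v(s)-v_{LP}(s)\ge\frac{\bar v(s)-v_{LP}(s)}{C_1\log^6(2n)} . \tag{5}$$

At any other point, (5) fails by at most a constant. Such a point lies in one of finitely many slabs $\{s:0\le e_i^\top B^{-1}s\le C''\}$. A one-dimensional density is bounded by half its total variation. By conditioning on all but one suitable coordinate, the probability that $\omega-z$ lies in a given slab is therefore at most a constant times $\mathrm{TV}(f)$. Taking expectations and using (4) proves (ii). $\square$

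## 5. The Computational Price of Pseudo-Validity

Example 2 concerns Gomory cuts only. We now compare a mean-valid cut with every efficient way of generating pseudo-valid cuts.

Fix an integer $c\ge3$. Let $m=2k$, let $p$ be a prime in $[m^c,2m^c]$, and let $A$ be uniform on $\mathbb Z_p^{m\times k}$. Let $B$ be the Hermite basis of the lattice $\mathcal L:=A\mathbb Z^k+p\mathbb Z^m$. Consider
$$v(s)=\min\{\mathbf 1^\top(y^++y^-): B(x^+-x^-)+y^+-y^-=s,\ x^\pm\in\mathbb Z^m_+,\ y^\pm\in\mathbb R^m_+\}.$$
Then $v_{LP}=0$, and $v(s)\le mp/2$ is the $\ell_1$-distance from $s$ to $\mathcal L$. Let $\omega$ be uniform on $[0,\sigma p)^m$, where $\sigma$ is any positive integer with polynomially many digits. Then $Q$ is constant and equal to $\Gamma:=\Gamma(\bar q)$ for the basis $B$.

A *polynomial-time pseudo-valid scheme* assigns to each model a grid $\alpha+\beta\mathbb Z^m$, with $\beta$ positive, and cuts that are affine in $z$ and valid on the grid for every $\omega$. Let $\tilde v(\omega,z)$ be the resulting LP value and $\tilde Q(z)$ its expectation. We require that $\alpha$ can be computed from $A$ in time polynomial in $m$. We also require that $\tilde v(\omega,\alpha)$ can be computed within an additive error of one in polynomial time, given access to the binary digits of $\omega$.

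**Assumption 2** (learning with errors; Regev 2009). No polynomial-time algorithm distinguishes, with nonnegligible advantage, a uniform pair $(A,b)$ from $(A,Ax+e\bmod p)$. Here $x$ is uniform on $\mathbb Z_p^k$, and $e$ has independent rounded $N(0,m)$ components.

**Theorem 4.** *Let $\rho:=\frac12(m!\,p^k)^{1/m}$, so that $m\sqrt p/6\le\rho\le m\sqrt p/2$.*

*(i) For every $A$, the cut $\mathbf 1^\top(y^++y^-)\ge\frac m{m+1}\rho$ is mean-valid. Moreover, $\mathbb E_A[\Gamma]\le(1+O(1/m))\rho$.*

*(ii) Under Assumption 2, every polynomial-time pseudo-valid scheme satisfies $\mathbb E_A[\sup_z\tilde Q(z)]=O(m^{3/2})$.*

*Thus, the cut in (i) closes a share $1-O(1/m)$ of the expected gap, whereas any scheme in (ii) closes a share $O(m^{-(c-1)/2})$.*

**Proof.** (i) The lower bound is the classical volume bound. We have $\det\mathcal L\ge p^k$, and the $\ell_1$-ball of radius $t$ has volume $(2t)^m/m!$. Hence, $\mathbb P\{v(\omega)\le t\}\le(t/\rho)^m$. Integration gives $\Gamma\ge\frac m{m+1}\rho$.

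For the upper bound, let $b$ be the rounding of $\omega$, taken modulo $p$. The $p^k$ vectors $b-Ax$, $x\in\mathbb Z_p^k$, are uniform and pairwise independent. For $t\le p/4$, the integer points of $\ell_1$-norm at most $t+m/2$ are distinct modulo $p$, and there are at least $(2t)^m/m!$ of them. The expected number of $x$ for which $b-Ax$ is such a point is therefore at least $(t/\rho)^m$. Chebyshev's inequality gives $\mathbb P\{v(\omega)>t+m\}\le(\rho/t)^m$, where the probability is over $A$ and $\omega$. Consequently,
$$\mathbb E_A[\Gamma]\le m+\frac m{m-1}\rho+\frac{mp}2\Big(\frac{4\rho}p\Big)^m=(1+O(1/m))\rho ,$$
because $4\rho/p\le2/\sqrt m$ and $m/\rho=O(m^{-3/2})$.

(ii) The function $\tilde v(\omega,\cdot)$ is convex and nonnegative, and it is at most $mp/2$ on the grid. It is therefore bounded on $\mathbb R^m$, and hence constant. It suffices to consider $z=\alpha$.

Given $(A,b)$, set
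$$\omega:=\big((b+\lfloor\alpha\rfloor)\bmod p\big)+p\zeta+U,$$
with $\zeta$ uniform on $\{0,\dots,\sigma-1\}^m$ and $U$ uniform on $[0,1)^m$. The digits of $U$ are drawn as they are needed. If $b$ is uniform, then $\omega$ has the distribution of the model and is independent of $A$. If $b=Ax+e$, then validity at $\alpha$ gives
$$\tilde v(\omega,\alpha)\le v(\omega-\alpha)\le\|e\|_1+m\le3m^{3/2},$$
except with exponentially small probability.

Now test whether the computed value is at most $3m^{3/2}+1$. By Assumption 2, this test must also pass for uniform $b$, except with negligible probability. Since $\tilde v\le mp/2$ is polynomially bounded, the claim follows. $\square$

## 6. Discussion

Requiring validity only on average preserves convexity and the total variation guarantee of pseudo-valid cuts. It also allows bounds that rest on counting multipliers instead of exhibiting a good one. Up to a polylogarithmic factor, counting Gomory cuts accounts for the whole average corner value. Under Assumption 2, a counting bound can be nearly exact while every efficient pseudo-valid scheme is weak.

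These results have limitations. The constant $C_0$ from our proof is large, so Theorem 1 does not yet provide cuts for practical use. We do not show how to find good weights efficiently, and the number of dual feasible bases may be exponential. Theorem 4 concerns the quality of lower bounds, as needed in branch-and-bound, rather than the quality of first-stage decisions.

One direction for further research is to determine the best exponents in Theorem 1, which lie in $[1,5]$ and $[1,6]$, respectively. Another is to derive mean-valid cuts with sharp constants for structured recourse matrices.

## Appendix

We write $\chi(t):=\exp(2\pi\mathrm it)$.

**Proof of Lemma 1.** Let $k:=\operatorname{rank}M\ge1$, and let $\Pi$ be the orthogonal projection onto $V$. We construct a uniform point on the torus $V/M^*$ and bound its entropy.

Let $U$ be a random vector with independent coordinates, independent of $\mathbf y$. Its coordinates belonging to $S$ are uniform on $[-\frac12,\frac12]$. Coordinate $j\in F\cap I$ is uniform on $\frac1{nh_j}[-\frac12,\frac12]$, and coordinate $j\in J$ is zero. Put $Z:=\phi(R\mathbf y)+\Pi U$. For $w\in M\setminus\{0\}$,
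$$\mathbb E[\chi(w^\top Z)]=\mathbb E[\chi(u(w)^\top R\mathbf y)]\;\mathbb E[\chi(w^\top U)]=0 .$$
Indeed, the first factor vanishes if $u(w)\ne0$. Otherwise, some $k_j$ or $k'_i$ is a nonzero integer, and the second factor vanishes. Thus, $Z$ is uniform on $V/M^*$, which has volume $1/\det M$.

Write $\mathbf y_j=h_jK_j+\theta_j$ with $K_j\in\mathbb Z_+$ and $0\le\theta_j<h_j$. Then $\mathbb E[K_j]\le\kappa_j$. The remainder $\theta_j$ is integer for $j\in I$ and zero for $j\notin F$. Let $\theta'$ have coordinates $\theta_j/(nh_j)$ for $j\in F$ and zero elsewhere. Then $\|\theta'\|\le1$, and $w^\top\theta'\equiv u(w)^\top R\theta\pmod1$ for $w\in M$. If $p_j$ is a shortest vector in $\phi(h_jr_j)+M^*$, it follows that
$$Z\equiv\sum_jK_jp_j+\Pi\theta'+\Pi U\pmod{M^*}.$$
We omit the indices with $p_j=0$. Put $\beta_j:=\kappa_j\min\{1,\|p_j\|\}$ and $\beta:=\sum_j\beta_j$.

Next, we round as in Maurey's empirical method (Pisier 1981). Let $b_j:=\max\{1,\lfloor1/\|p_j\|\rfloor\}$. Given $\mathbf y$, round each $K_j/b_j$ to a neighboring integer $K_j'$, without bias and independently of each other and of $U$. Then $\mathbb E[K'_j]\le\kappa_j/b_j\le2\beta_j$.

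The rounding is exact if $b_j=1$. Otherwise, $b_j\|p_j\|\le1$ and the conditional variance of $K'_j$ is at most $K_j/b_j$. In both cases, $\mathbb E\|(K_j-b_jK'_j)p_j\|^2\le\beta_j$. Hence, $Z\equiv\sum_jb_jK'_jp_j+\Xi$, where
$$\Xi:=\sum_j(K_j-b_jK_j')p_j+\Pi U+\Pi\theta',\qquad\mathbb E\|\Xi\|^2\le\beta+\frac k{12}+1 .$$
The bound holds because, given $\mathbf y$, all terms except $\Pi\theta'$ are independent with mean zero.

Let $\varphi$ be the density on $V/M^*$ of $\sum_jb_jK''_jp_j+\Xi''$. Here all variables are independent, $\mathbb P\{K_j''=i\}=\frac n{n+1}(n+1)^{-i}$ for $i\ge0$, and $\Xi''$ has density $\pi^{-k/2}e^{-\|x\|^2}$ on $V$. Retaining one term in the series for $\varphi$ gives
$$\varphi(Z)\ge e^{-1}(n+1)^{-\sum_jK'_j}\,\pi^{-k/2}e^{-\|\Xi\|^2}.$$
Since $Z$ is uniform, $\mathbb E[\varphi(Z)]=\det M$. By Jensen's inequality,
$$-\log\det M\le\mathbb E[-\log\varphi(Z)]\le\ell\beta+2+k\Big(\frac{\log\pi}2+\frac1{12}\Big)\le\ell\beta+3k .\qquad\square$$

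**Proof of Lemma 2.** Let $N'$ be a sublattice of $\Lambda_{(S,x)}$, and obtain $N\subset\Lambda_S$ by deleting the last coordinate. The kernel of this projection on $\Lambda_{(S,x)}$ consists of the integer multiples of the last unit vector.

If $N'$ contains a nonzero vector of the kernel, then $\det N'\ge\det N$ and $\operatorname{rank}N'=\operatorname{rank}N+1$. Hence, $\deg_\tau N'\le\Phi_\tau(S)-\tau$, which suffices for both claims.

Otherwise, $N'=\{(w,p^\top w):w\in N\}$ for some $p\in\operatorname{span}N$, and
$$\deg_\tau N'=\deg_\tau N-\tfrac12\log(1+\|p\|^2).$$
This proves the first claim. For the second, suppose that $\delta_M(x)\ge1$.

If $M\subset N$, then $p^\top w\equiv u(w)^\top x\pmod 1$ for all $w\in M$. The projection of $p$ onto $V$ then lies in $\phi(x)+M^*$, so $\|p\|\ge1$. The claim follows because $\frac12\log2>\varepsilon$.

If $M\not\subset N$, we use the standard inequality $\det(M\cap N)\det(M+N)\le\det M\det N$. It holds because the isomorphism $M/(M\cap N)\to(M+N)/N$ is induced by an orthogonal projection. Ranks are modular, so
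$$\deg_\tau N\le\deg_\tau(M+N)-\big[\deg_\tau M-\deg_\tau(M\cap N)\big].$$
If $M\cap N$ has smaller rank than $M$, then the bracket is at least $\varepsilon$, because $M$ maximizes $\deg_{\tau+\varepsilon}$. If the ranks are equal, then $M\cap N$ has index at least two in $M$, and the bracket is at least $\log2$. In both cases, $\deg_\tau N\le\Phi_\tau(S)-\varepsilon$. $\square$

**Proof of Lemma 3.** Let $M$ maximize $\deg_{\tau+\varepsilon}$ in $\Lambda_S$. If $M=\{0\}$, the first inequality follows from Lemma 2, so assume otherwise.

For a primitive vector $w^*\in M^*$, the sublattice of $M$ orthogonal to $w^*$ has rank one less than $M$ and determinant $\|w^*\|\det M$. By maximality, $\|w^*\|\ge e^{\tau+\varepsilon}>4$. Thus, all nonzero vectors in $M^*$ are longer than 4.

Let $\delta_j:=\delta_M(h_jr_j)$. If $\delta_j>0$, let $i\ge0$ be minimal with $2^i\delta_j\ge1$. Either $i=0$ or $2^i\delta_j<2$. In both cases, $\delta_M(2^ih_jr_j)\ge1$ and $2^{-i}\ge\frac12\min\{1,\delta_j\}$. By Lemma 1,
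$$\mathbb P\{\delta_M(\mathbf x)\ge1\}\ge\frac1{4\kappa}\sum_j\kappa_j\min\{1,\delta_j\}\ge\frac{\deg_3M}{4\kappa\ell}\ge\frac{\Phi_{\tau+\varepsilon}(S)}{4\kappa\ell}.$$
The first inequality now follows from Lemma 2.

For the second, $h_j$ is an integer if $j\in I$, so $\langle2^ih_ju^\top r_j\rangle\le\min\{\frac12,2^ih_jg_j(u)\}$ for all $j$. For $t\ge0$, splitting the sum at $2^it=\frac12$ gives
$$\sum_{i\ge0}2^{-i}\min\{\tfrac12,2^it\}^2\le2t .$$
Hence, $\mathbb E[\langle u^\top\mathbf x\rangle^2]\le\kappa^{-1}\sum_j\kappa_jh_jg_j(u)=G_u(\bar y)/\kappa$. $\square$

**Proof of Proposition 2.** We construct a random vector $Z$ with independent components. Let $D$ be a positive integer for which $DR$ is integer.

If $a_j=0$, let $Z_j$ be uniform on $\{0,\dots,D-1\}$ for $j\in I$ and on $[0,D]$ for $j\in J$. Then $\mathbb E[\chi(u^\top RZ)]=0$ for every nonzero $u\notin\mathcal P_a$. If $a_j>0$ and $y_j=0$, let $Z_j:=0$.

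For the other $j$, let $i$ range over $\mathbb Z_+$ if $j\in I$ and over $\mathbb Z$ if $j\in J$. Let $P_{ji}$ and $P'_{ji}$ be independent Poisson variables with mean $y_j2^{-i}$, and put
$$Z_j:=c_j+\sum_{2^i\le y_j/n}2^i(P_{ji}-P'_{ji})+\sum_{2^i>y_j/n}2^iP_{ji}.$$
Here $c_j:=\lfloor10y_j\rfloor$ for $j\in I$ and $c_j:=10y_j$ for $j\in J$. The first sum has mean zero and variance at most $4y_j^2/n$. The second has finitely many nonzero terms almost surely.

If $g_j(u)>0$, some admissible $i$ satisfies $\frac14\le2^ig_j(u)\le\frac12$. The term with this index alone shows that
$$|\mathbb E[\chi(u^\top r_jZ_j)]|\le\exp\big(-y_j2^{-i}(1-\cos(2\pi2^ig_j(u)))\big)\le e^{-y_jg_j(u)} .$$
Thus, the nontrivial Fourier coefficients of $RZ$ modulo $\mathbb Z^d$ have absolute sum at most $1/2$. Its density is therefore at most $3/2$.

We now exclude three events.

- By Chebyshev's inequality, the first sum exceeds $10y_j$ in absolute value for some $j$ with probability at most $0.04$.
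- Some $P_{ji}$ with $2^i>50ny_j$ is positive with probability at most $0.04$.
- For each $j$, at most $\log_2(100n^2)$ indices satisfy $y_j/n<2^i\le50ny_j$, and each has $\mathbb E[2^iP_{ji}]=y_j$. By Markov's inequality, the total cost of these terms exceeds $10\log_2(100n^2)\,a^\top y$ with probability at most $0.1$.

With probability at least $0.82$, we therefore have $Z\in\mathbb Y$ and
$$a^\top Z\le t:=\big(20+10\log_2(100n^2)\big)\,a^\top y .$$
Hence, the subset $E:=\{\xi:\psi_a(\xi)\le t\}$ of the torus has measure at least $0.82/1.5>1/2$. As in Guruswami et al. (2005), $E$ meets $\xi-E$ for every $\xi$. By subadditivity, $\psi_a\le2t$ everywhere, and so $\Gamma(a)\le2t$. $\square$
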